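\documentclass[aps,preprint]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Real replicas without hierarchy: A cubic law for thermodynamic inhomogeneity and the noise tolerance of spin-glass optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much free energy is lost when real replicas of the Sherrington-Kirkpatrick (SK) model are forced into a non-hierarchical arrangement. For three replicas with nearby overlaps $q_{12}\le q_{13}\le q_{23}$ the loss is of exact order $(q_{13}-q_{12})^2(q_{23}-q_{12})$. This holds at every temperature below the critical one, including zero. The lower bound adds up over any number of successive replications. We deduce a sharp limitation on algorithms with self-averaging overlaps. Among those that come within $\varepsilon$ of the ground-state energy density, the best tolerance to noise in the couplings is $\exp(-\Theta(\varepsilon^{-1/2}))$.
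\end{abstract}

\maketitle

\section{Introduction}

Several non-interacting copies of a system have the same free energy per copy as the system itself. In a spin glass this Euler condition may survive even when the copies, or real replicas, are forced to have prescribed mutual overlaps. The amount by which it fails is the thermodynamic inhomogeneity of the arrangement. It measures how strongly the system resists a given geometry of its states.

Jani\v s and Zdeborov\'a \cite{JZ} obtained the Parisi scheme by replicating the phase space repeatedly and minimizing the inhomogeneity at each step. Every step used a symmetric ansatz, so only hierarchical arrangements were compared. The cost of other arrangements was studied non-rigorously by Franz, Parisi and Virasoro \cite{FPV}, to whom cubic laws for constrained replicas go back. Ultrametricity of typical Gibbs samples was derived from the Ghirlanda-Guerra identities by Panchenko \cite{Pum}; see Ref.~\cite{AL} for even mixed models. Panchenko also proved a variational formula for constrained replicas \cite{Pvec}. To our knowledge the order of the cost has not been established. The difficulty is that the Parisi solution is marginal: the stability parameters of Ref.~\cite{JZ} vanish on all of its levels.

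The question also matters for optimization. Near-ground states of the SK model can be found by message passing \cite{Mon}, and a fully polynomial approximation algorithm has been given recently \cite{FPTAS}. Huang and Sellke \cite{HS} showed that stable algorithms fail in models where some \emph{hierarchical} arrangement of real replicas is inhomogeneous. This obstruction is absent in the SK model, and so it does not tell how stable an accurate algorithm can be.

In this paper we prove a two-sided cubic law for the inhomogeneity of nearly equidistant replicas. We then carry out the successive replications of Ref.~\cite{JZ} with a non-hierarchical triple at each step and show that the losses accumulate. This gives an obstruction for algorithms in the SK model, which we show to be sharp.

\section{Inhomogeneity of real replicas}

Let $g$ be an $N\times N$ matrix of independent standard Gaussians. Put $J=(g+g^T)/\sqrt{2N}$, $H_J(\sigma)=\frac12\sigma\cdot J\sigma$ and $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$. For a symmetric $\nu\times\nu$ matrix $Q$ with unit diagonal, let $Z_Q^\eta$ be the sum of $\exp\{\beta\sum_aH_J(\sigma^a)\}$ over all $\sigma^1,\dots,\sigma^\nu\in\{-1,1\}^N$ with $|R(\sigma^a,\sigma^b)-Q_{ab}|\le\eta$ for all $a,b$. We define
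\begin{equation}
f_\nu(Q)=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac{\E\ln Z_Q^\eta}{\beta\nu N},\qquad \Delta(Q)=f-f_\nu(Q)\ge0,
\end{equation}
where $f=f_1$. For $\beta=\infty$ we read $\beta^{-1}\ln Z^\eta_Q$ as the constrained maximum of $\sum_aH_J(\sigma^a)$. Our sign of $f$ is opposite to the physical one. The Euler condition is $\Delta(Q)=0$, and we call $\Delta(Q)$ the inhomogeneity.

Throughout, $1<\beta\le\infty$, and $q_*$ is the largest overlap of the Parisi solution, with $q_*=1$ for $\beta=\infty$. We fix a compact interval $I\subset(0,q_*)$. Three overlaps $q_{12}\le q_{13}\le q_{23}$ are hierarchical (ultrametric) exactly when $q_{12}=q_{13}$.

\begin{theorem}\label{th:cubic}
There are $\ell,c,C>0$, depending only on $\beta$ and $I$, with the following property. If three replicas have overlaps $q_{12}\le q_{13}\le q_{23}\le q_{12}+\ell$ with $q_{12}\in I$, then
\begin{equation}\label{eq:cubic}
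c\,(q_{13}-q_{12})^2(q_{23}-q_{12})\le\Delta(Q)\le C\,(q_{13}-q_{12})^2(q_{23}-q_{12}).
\end{equation}
\end{theorem}

We next replicate $K$ times in succession. Take numbers $q_j\in[0,1]$ and $0\le\delta_j\le D_j$ with
\begin{equation}\label{eq:sep}
q_j+\delta_j+D_j\le q_{j+1},\qquad j=1,\dots,K.
\end{equation}
Label $\nu=3^K$ replicas by words $\alpha\in\{1,2,3\}^K$. If $\alpha$ and $\alpha'$ first differ in the $j$th letter, set
\begin{equation}\label{eq:Q}
Q_{\alpha\alpha'}=\begin{cases}q_j,&\{\alpha_j,\alpha_j'\}=\{1,2\},\\ q_j+\delta_j,&\{\alpha_j,\alpha_j'\}=\{1,3\},\\ q_j+D_j,&\{\alpha_j,\alpha_j'\}=\{2,3\}.\end{cases}
\end{equation}

\begin{theorem}\label{th:sum}
There are $\ell,c>0$, depending on $\beta$ and $I$ but not on $K$, such that
\begin{equation}
\Delta(Q)\ge c\sum_{j=1}^K\delta_j^2D_j
\end{equation}
whenever $q_1\in I$ and $q_{K+1}\le q_1+2\ell$.
\end{theorem}

The case $K=1$ is the lower bound in Theorem~\ref{th:cubic}.

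Now let $\beta=\infty$. An algorithm is a sequence of measurable maps $J\mapsto\mathcal A(J)\in[-1,1]^N$. It is \emph{$\varepsilon$-optimal} if $\liminf_N\E H_J(\mathcal A(J))/N\ge f-\varepsilon$. Let $J'=pJ+\sqrt{1-p^2}\,\tilde J$, where $\tilde J$ is an independent copy of $J$, and put
\begin{equation}
\psi_N(p)=\E R(\mathcal A(J),\mathcal A(J')).
\end{equation}
The algorithm is \emph{concentrated} if $R(\mathcal A(J),\mathcal A(J'))-\psi_N(p)\to0$ in probability for each $p\in[0,1]$. This is a weak form of the overlap concentration of Ref.~\cite{HS}, a property of gradient methods and of message passing run for a bounded time. The \emph{noise tolerance} $\tau(\varepsilon,q)$ is the supremum of those $t\in[0,1]$ for which some $\varepsilon$-optimal concentrated algorithm has $\limsup_N\psi_N(1-t)\ge q$.

\begin{theorem}\label{th:alg}
For each $q\in(0,1)$ there are $c,C>0$ such that, for all small $\varepsilon$,
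\begin{equation}\label{eq:tol}
e^{-C/\sqrt\varepsilon}\le\tau(\varepsilon,q)\le e^{-c/\sqrt\varepsilon}.
\end{equation}
In particular, if an $\varepsilon$-optimal algorithm is a Lipschitz function of $g$ in the Euclidean norms, uniformly in $N$, then its Lipschitz constant is at least $e^{c'/\sqrt\varepsilon}$ for an absolute constant $c'>0$.
\end{theorem}

\section{Marginal stability and the interpolation bound}

We collect the known results on which the proofs rest. The Parisi formula \cite{GT,AC} reads $f=\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$, where
\begin{equation}\label{eq:pde}
\Phi_t+\tfrac12\left(\Phi_{xx}+\gamma\Phi_x^2\right)=0,\qquad\Phi(1,x)=\beta^{-1}\ln2\cosh\beta x.
\end{equation}
For $\beta=\infty$ the final condition is $|x|$. The function $\gamma$ minimizes the above expression for $f$ among nondecreasing, right-continuous, integrable functions from $[0,1)$ to $[0,\beta]$. We have $|\Phi_x|\le1$ and $\Phi_{xx}\ge0$. All $x$-derivatives of $\Phi$ are bounded on $[0,T]\times\mathbb R$ for $T<1$, and also for $T=1$ if $\beta<\infty$. For every admissible $\gamma$,
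\begin{equation}\label{eq:control}
\Phi(t,x)=\max_{|u|\le1}\E\left[\Phi\Big(1,x+\int_t^1\gamma u\,ds+B_1-B_t\Big)-\frac12\int_t^1\gamma u^2ds\right],
\end{equation}
where $B$ is a Brownian motion and $u$ is adapted. The maximum is attained by the feedback $u=\Phi_x$ \cite{AC,CHL}. Let
\begin{equation}\label{eq:sde}
dX_t=\gamma M_t\,dt+dB_t,\quad X_0=0,\qquad M_t=\Phi_x(t,X_t),\quad\chi_t=\Phi_{xx}(t,X_t).
\end{equation}
It\^o's formula gives $dM=\chi\,dB$ and $d\chi=-\gamma\chi^2dt+\Phi_{xxx}\,dB$.

The support of $d\gamma$ is the whole interval $[0,q_*]$ for $1<\beta<\infty$ \cite{Lop}, and it is $[0,1)$ for $\beta=\infty$ \cite{zero}. The optimality conditions \cite{opt,CHL} therefore give $\E M_t^2=t$ on $[0,q_*]$, with $M_1=\lim_{t\uparrow1}M_t$. For $\beta<\infty$ we also have $\gamma=\beta$ on $[q_*,1)$ and
\begin{equation}\label{eq:top}
\int_{q_*}^t(\E M_s^2-s)\,ds\le0,\qquad q_*\le t\le1.
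\end{equation}
Differentiating $\E M_t^2=t$ twice, we obtain for $t<q_*$
\begin{equation}\label{eq:marg}
\E\chi_t^2=1,\qquad\E\,\Phi_{xxx}(t,X_t)^2=2\gamma(t)\kappa(t),\qquad\kappa(t):=\E\chi_t^3\ge1.
\end{equation}
The expectations are locally Lipschitz in $t$ by It\^o's formula. Hence $\gamma$ is locally Lipschitz on $[0,q_*)$. It is positive for $t>0$. The stability parameters $\Lambda_0,\Lambda_1$ of Ref.~\cite{JZ} are the values of $1-\E\chi_t^2$ on the two levels of the one-step solution, so the first identity expresses marginality.

Put $S(t,m)=\inf_x[\Phi(t,x)-mx]$. Then $S(t,M_t)=\Phi(t,X_t)-M_tX_t$, and It\^o's formula yields
\begin{equation}\label{eq:energy}
f=\int_0^t\E\chi_s\,ds+\E S(t,M_t)-\frac12\int_t^1s\gamma(s)\,ds,\qquad t\le q_*,\ t<1.
\end{equation}
For $\beta=\infty$ we have $0\le S(t,M_t)\le\Phi(t,0)\to0$ as $t\uparrow1$, so that $f=\int_0^1\E\chi_s\,ds$.

Finally we need Guerra's bound for constrained replicas \cite{GT,Pvec}, with all Lagrange multipliers set to zero. Let $\Gamma(s)$ be a continuous, piecewise linear path of symmetric matrices from $0$ to $Q$, with $\dot\Gamma$ positive semidefinite. Let $y(s)\in[0,\beta]$ be nondecreasing and integrable, and let $Y$ be a Gaussian martingale with covariance $\Gamma(s)$. Then
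\begin{equation}\label{eq:guerra}
\nu f_\nu(Q)\le\sup_u\E\left[\sum_\alpha\Phi(1,x_\alpha^{\rm end})-\frac12\int y\,u\cdot\dot\Gamma u\,ds\right]-\frac12\int y\,\langle\Gamma,\dot\Gamma\rangle\,ds.
\end{equation}
Here $\langle A,A'\rangle=\tr AA'$, the control $u$ is adapted with values in $[-1,1]^\nu$, and $dx=y\dot\Gamma u\,ds+dY$ with $x(0)=0$. For step functions $y$ and $\beta<\infty$ this is the upper bound of Ref.~\cite{Pvec}, with its nested Gaussian integrals written as in Eq.~\eqref{eq:control}. The right side is continuous in $y\in L^1$ because $u$ is bounded. This gives general $y$, and also $\beta=\infty$ after letting $\beta\to\infty$ at bounded $y$.

\section{Successive non-hierarchical replications}

We prove Theorem~\ref{th:sum}. Constants in this section depend only on $\beta$ and $I$, and $\ell$ is small. We discard levels with $D_j=0$ from all estimates, since they contribute nothing. Put $\mathcal S=\sum_j\delta_j^2D_j$. By the Cauchy-Schwarz inequality,
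\begin{equation}\label{eq:cs}
\sum_j\delta_jD_j\le\sqrt{2\ell\mathcal S}.
\end{equation}

\emph{The path.} A $j$-block is the set of $\nu_j=3^{K-j}$ replicas with given first $j$ letters. We call $t_\alpha=\Gamma_{\alpha\alpha}$ the clock of replica $\alpha$. The path consists of free stretches, numbered $j=0,\dots,K$, separated by windows, numbered $j=1,\dots,K$.

In the $j$th free stretch the replicas of one $j$-block receive the same noise, and different blocks receive independent noises. Only the blocks whose clocks have the smallest value $t$ move. They do so at unit speed, and $y=\gamma(t)/\nu_j$. The stretch ends when all clocks equal $q_{j+1}$, except that the last stretch continues up to $1$.

In the $j$th window the $(j-1)$-blocks receive independent noises. Each of them consists of three $j$-blocks $a=1,2,3$, and each $j$-block still has a single field. Only block averages of $u$ enter Eq.~\eqref{eq:guerra}. A $(j-1)$-block thus contributes $\nu_j$ times the terms of a three-replica problem with parameter $\bar y=\nu_jy$. Inside a window we use the letters $\Gamma,x,u,Y$ for this reduced problem and drop the index $j$. The window starts at $\Gamma=q\one\one^T$ and has three stages:
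\begin{equation}\label{eq:stages}
\begin{array}{c|c|c|c|c}
\text{stage}&\text{duration}&\dot\Gamma&\bar y&L\\ \hline
\mathrm A&D-\delta&vv^T&\gamma(t_2)/2&\delta G-\delta F/4\\
\mathrm B&\delta&\ \frac12ww^T+\frac14ee^T\ &\ \gamma(q+D)/2\ &\ rG-\delta F/4\\
\mathrm C&\delta/4&ee^T&\gamma(q)&-rF
\end{array}
\end{equation}
Here $v=(0,1,1)^T$, $w=(1,1,2)^T$, $e=(1,-1,0)^T$, and $r$ is the time remaining in the current stage. The last column defines an auxiliary matrix $L(s)$, with
\[
F=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad G=\frac18\begin{pmatrix}-3&1&4\\1&-3&4\\4&4&-8\end{pmatrix}.
\]
Over the window $\Gamma_{12},\Gamma_{13},\Gamma_{23}$ increase by $0,\delta,D$, and the clocks increase by $\delta,D,D+\delta$. By Eq.~\eqref{eq:sep} the full path is well defined and ends at $Q$. In particular every matrix of the form \eqref{eq:Q} is positive semidefinite. The parameter $y$ is nondecreasing because $\gamma(q+D)\le2\gamma(q)$ for small $\ell$.

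\emph{The comparison function.} We couple the three blocks by the matrix $\mu(s)=\gamma(q)L(s)$. It is continuous within the window, is of size $O(\delta)$, and vanishes at the end. At the start it satisfies $\mu\one=0$. Define $z$, $m$ and $V$ as functions of $(s,x)$ by
\begin{equation}\label{eq:V}
z=x+\mu m,\qquad m_a=\Phi_x(t_a,z_a),\qquad V=\sum_a\Phi(t_a,z_a)-\tfrac12m\cdot\mu m.
\end{equation}
For small $\ell$ the equation for $z$ is a contraction. With $\chi=\diag(\Phi_{xx}(t_a,z_a))$, differentiation gives
\begin{equation}
\nabla V=m,\qquad\nabla^2V=(1-\chi\mu)^{-1}\chi,\qquad\partial_sV=\sum_a\Phi_t(t_a,z_a)\dot t_a+\tfrac12m\cdot\dot\mu m.
\end{equation}
At both ends of the window $z=x$ and $V=\sum_a\Phi(t_a,x_a)$. At the start this holds because the three fields coincide and $\mu\one=0$. On the free stretches we put $\mu=0$, so that $z=x$.

Let $\mathcal E=\dot\mu+\bar y\dot\Gamma-\diag(\gamma(t_a)\dot t_a)$. By Eq.~\eqref{eq:pde}, the drift of $V(s,x(s))$ minus the running cost $\frac12\bar y\,u\cdot\dot\Gamma u$ equals
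\[
\tfrac12\langle\dot\Gamma,\nabla^2V-\chi\rangle+\tfrac12m\cdot\mathcal Em-\tfrac12\bar y\,(u-m)\cdot\dot\Gamma(u-m).
\]
On a free stretch only the last term is present. Since $\langle\Gamma,\mu\rangle=0$ at both ends of the window, integration by parts gives
\[
\int\Big[\bar y\langle\Gamma,\dot\Gamma\rangle-\sum_a\gamma(t_a)t_a\dot t_a\Big]ds=\int\big[\langle\Gamma,\mathcal E\rangle+\langle\dot\Gamma,\mu\rangle\big]ds.
\]
We use these identities until all clocks reach $q_{K+1}$, and we bound the rest of the last stretch by Eq.~\eqref{eq:control}. Then Eq.~\eqref{eq:guerra} becomes
\begin{equation}\label{eq:master}
-\Delta(Q)\le\sup_u\Big\{\frac13\sum_{j=1}^KW_j-\Pi\Big\},
\end{equation}
where
\begin{equation}\label{eq:W}
W_j=\frac12\int_{\text{window }j}\E\left[\langle\dot\Gamma,\nabla^2V-\chi-\mu\rangle+\langle\mathcal E,mm^T-\Gamma\rangle\right]ds.
\end{equation}
The expectation in $W_j$ includes the average over the $(j-1)$-blocks. In the full $\nu$-dimensional notation $\Pi=\frac1{2\nu}\E\int y\,(u-m)\cdot\dot\Gamma(u-m)\,ds\ge0$, the integral running until the clocks reach $q_{K+1}$.

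In stages B and C the matrix $L$ is chosen so that $\mathcal E$ would vanish if $\gamma$ were constant. Since $\gamma$ is Lipschitz, $\mathcal E=O(D)$ there. In stage A we have $\mathcal E=-\frac12\gamma(t_2)\,e'e'^T$ with $e'=(0,1,-1)^T$, while $\Gamma e'=0$ and $x_2=x_3$. Thus in stage A the second term of Eq.~\eqref{eq:W} is nonpositive, and we drop it. Also $|\mathcal Em|\le C|z_2-z_3|\le C\delta$ there. Consequently $\int|\mathcal Em|\,ds\le C\delta D$ over the whole window.

\emph{Removal of the control.} Let $X^\alpha$ solve Eq.~\eqref{eq:sde} in the clock $t_\alpha$, driven by $Y_\alpha$. Each $X^\alpha$ has the law of $X$ and does not depend on $u$. By Eq.~\eqref{eq:V},
\[
dz_a=\gamma(t_a)\Phi_x(t_a,z_a)\,dt_a+dY_a+\big[\mathcal Em+\bar y\dot\Gamma(u-m)\big]_a\,ds+(\mu\,dm)_a.
\]
The process $m$ has bounded drift and diffusion coefficients. Along any replica $\alpha$, the martingale part of $\int\mu\,dm$ therefore has total variance at most $C\mathcal S$. Its drift part and $\int|\mathcal Em|\,ds$ are at most $C\sum_j\delta_jD_j$. The full matrix $y\dot\Gamma$ has bounded operator norm, so the integrated control term has mean square at most $C\Pi$ on average over $\alpha$. The inequalities of Doob and Gronwall give
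\begin{equation}
\frac1\nu\sum_\alpha\E\sup_s|z_\alpha-X^\alpha|^2\le C(\mathcal S+\Pi).
\end{equation}
The retained integrand of $W_j$ is Lipschitz in $z$, and its Lipschitz constant has time integral $O(\delta_jD_j)$. Let $\overline W_j$ be the retained integral with $z$ replaced by $X$. By Eq.~\eqref{eq:cs},
\begin{equation}\label{eq:replace}
\sum_jW_j\le\sum_j\overline W_j+C\sqrt{\ell\mathcal S}\,\sqrt{\mathcal S+\Pi}.
\end{equation}

\emph{The cubic term.} Let $M^a,\chi^a$ be the processes \eqref{eq:sde} of the three blocks, and put $d_{ab}=\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab}$. The three diffusions start the window at the same point $X_q$. Hence $\chi^a-\chi^b=\Phi_{xxx}(q,X_q)(Y_a-Y_b)+O(D)$ in $L^2$. By Eq.~\eqref{eq:marg},
\begin{equation}\label{eq:mixed}
\Lambda^{ab}:=1-\E\chi^a\chi^b=\tfrac12\E(\chi^a-\chi^b)^2=\gamma(q)\kappa(q)\,d_{ab}+O(D^{3/2}).
\end{equation}
Each replica is marginal, but this mixed stability parameter grows as two replicas separate. It is the source of the cost.

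In stage A both $\Lambda^{ab}\dot\Gamma_{ab}$ and $d_{ab}\dot\Gamma_{ab}$ vanish exactly, and the other two stages last a time $O(\delta)$. It follows that $\E M^aM^b-\Gamma_{ab}=-\int\Lambda^{ab}\dot\Gamma_{ab}\,ds=O(\delta D)$. The term with $\mathcal E$ in $\overline W$ is therefore $O(\delta^2D^2)$. In the other term we insert $\nabla^2V-\chi=\chi\mu\chi+\chi\mu\chi\mu\chi+O(\delta^3)$ and $\E\chi^a\chi^b\chi^{b'}=\kappa(q)+O(D^{1/2})$. We obtain
\begin{equation}\label{eq:Wbar}
\overline W=\frac{\gamma(q)^2\kappa(q)}2\int\Big[\tr(L^2\dot\Gamma)-\sum_{a,b}L_{ab}d_{ab}\dot\Gamma_{ab}\Big]ds+O(\delta^2D^{3/2}).
\end{equation}

It remains to evaluate the integral from the table \eqref{eq:stages}. In stage A the integrand is $|Lv|^2=\frac{13}{32}\delta^2$. In stage B we have $d_{12}=D-r$ and $d_{13}+d_{23}=D+\frac12\delta-\frac32r$, and the integrand is
\[
\tfrac1{16}(3r-\delta)^2+\tfrac12r^2+\tfrac1{32}(2r-\delta)^2-\tfrac1{16}(r-2\delta)(D-r)-r\left(D+\tfrac12\delta-\tfrac32r\right).
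\]
In stage C we have $d_{12}=D+\delta-4r$, and the integrand is $2r^2-2rd_{12}$. The three stages together give
\begin{equation}
\left(\tfrac{13}{32}\delta^2D-\tfrac{39}{96}\delta^3\right)+\left(-\tfrac{13}{32}\delta^2D+\tfrac{43}{96}\delta^3\right)+\left(-\tfrac1{16}\delta^2D-\tfrac1{96}\delta^3\right)=-\frac{\delta^2(2D-\delta)}{32}.
\end{equation}
Since $2D-\delta\ge D$ and $\kappa\ge1$, Eqs.~\eqref{eq:master}, \eqref{eq:replace} and \eqref{eq:Wbar} yield
\[
-\Delta(Q)\le-\frac{\gamma(q_1)^2}{192}\,\mathcal S+C\sqrt\ell\,\mathcal S+\sup_{\Pi\ge0}\left\{C\sqrt{\ell\mathcal S\Pi}-\Pi\right\}.
\]
The supremum is $O(\ell\mathcal S)$. Taking $\ell$ small proves Theorem~\ref{th:sum}.

\section{Replicas attaining the cubic law}

To prove the upper bound in Theorem~\ref{th:cubic} we construct the replicas. We use the incremental method of Refs.~\cite{Sub,Mon,AMS}, whose branching version \cite{AM} produces hierarchical families. It rests on the following form of Bolthausen's conditioning argument \cite{Bol}.

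Let $\omega$ and $\zeta_i^k$, with $i\le n$ and $k=1,2$, be independent standard Gaussians. Let $v_1,\dots,v_n$ be orthonormal in $L^2$, where $v_j$ is a function of $\omega$ and of the $\zeta_i^k$ with $i<j$. On their span $\mathcal V$ define isometries by $\mathcal I_kv_j=\zeta_j^k$, and put $\mathcal I_k^*v=\sum_i\E[v\,\zeta_i^k]\,v_i$.

\begin{lemma}\label{le:cond}
Let $J_1,J_2$ be independent copies of $J$. They can be coupled with $N$ independent copies of $(\omega,\zeta)$ so that, for each $v\in\mathcal V$,
\[
J_k[v]=[\mathcal I_kv]+[\mathcal I_k^*v]+o(\sqrt N)
\]
in probability. Here $[v]\in\mathbb R^N$ lists the values of $v$ on the $N$ copies. In particular $H_{J_k}([v])/N\to\E[v\,\mathcal I_kv]$.
\end{lemma}

\emph{Proof.} Suppose the vectors $[\zeta_i^k]$, $i<j$, have been defined. They and $[\omega]$ determine $[v_j]$. Let $o_j$ be the unit vector obtained from $[v_j]$ by Gram-Schmidt orthogonalization against $o_1,\dots,o_{j-1}$. The law of large numbers gives $[v_j]=\sqrt N o_j+o(\sqrt N)$. So far only the vectors $J_ko_i$, $i<j$, have been revealed. Conditionally on the past, the projections of $\sqrt NJ_ko_j$ orthogonal to $o_1,\dots,o_j$ are thus independent standard Gaussian vectors in that subspace. We complete them with independent Gaussian coordinates to define $[\zeta_j^k]$. The remaining components are $o_j\cdot J_ko_j\to0$ and, for $i<j$, $o_i\cdot J_ko_j=o_j\cdot[\zeta_i^k]/\sqrt N\to\E[v_j\zeta_i^k]$. \hfill$\square$

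Write the prescribed overlaps as $q$, $q+\delta$, $q+D$. Let $W$ be a three-dimensional Brownian motion. We drive three copies of Eq.~\eqref{eq:sde} by $dB^a=O_a(t)\cdot dW$, where the unit vectors $O_a$ are expressed in the standard basis $e_1,e_2,e_3$ as follows. We take $O_3=e_3$ at all times. We take $O_2=e_3$ up to time $q+D$ and $O_2=e_2$ afterwards. We take $O_1=e_3$ up to time $q$ and $O_1=e_1$ afterwards, except that
\[
O_1=\rho\,e_3+\sqrt{1-\rho^2}\,e_1\qquad\text{on }[q+D,q+5D].
\]
Each $M^a$ has exactly the law of $M$. On the exceptional interval $0\le\Lambda^{13}\le CD\le\frac12$, because $\Lambda^{13}=\frac12\E(\chi^1-\chi^3)^2$ and the two processes agree at time $q$. At time $q_*$,
\[
\E M^1M^2=q,\qquad\E M^2M^3=q+D,\qquad\E M^1M^3=q+\rho\int_{q+D}^{q+5D}(1-\Lambda^{13})\,dt.
\]
By continuity some $\rho\in[0,\delta/(2D)]$ makes the last overlap equal to $q+\delta$. If $D=0$ we take $\rho=0$.

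Let $A(t)$ be the matrix with rows $O_a$, but with $\rho$ replaced by $\rho(1-\Lambda^{13})$. The Gaussian martingale $Y=\int A\,dW$ then has the same covariance as $(M^1,M^2,M^3)$ at all times. Only the first row has changed, and $1-O_1\cdot A_1\le(\rho\Lambda^{13})^2\le C\delta^2$. Therefore
\begin{equation}\label{eq:MY}
\sum_a\E M^a_{q_*}Y^a_{q_*}=\sum_a\int_0^{q_*}\E\chi_t\;O_a\cdot A_a\,dt\ge3\int_0^{q_*}\E\chi_t\,dt-C\delta^2D.
\end{equation}

We now realize this value in the SK model. Divide $[0,q_*]$ into steps of length $h$, and let $\zeta_j\in\mathbb R^3$ be the normalized increments of $W$. Put $M^h=\E[M_{q_*}\mid\zeta]=\sum_jU_j$, where $U_j=\E[M_{(j+1)h}-M_{jh}\mid\zeta_0,\dots,\zeta_j]$. By martingale orthogonality,
\[
\sum_j\|U_j-(M_{(j+1)h}-M_{jh})\|_2^2=\|M^h-M_{q_*}\|_2^2\to0\qquad(h\to0).
\]
Hence $h^{-1}\E U_jU_j^T$, viewed as a step function of time, tends to $AA^T$ in $L^1$. The function $A$ is piecewise continuous. By polar decomposition we can therefore choose matrices $A^{(j)}$ with $hA^{(j)}A^{(j)T}=\E U_jU_j^T$ that tend to $A$ in $L^2$.

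Write $U_j=\sqrt h\,A^{(j)}v_{j+1}$, where $v_{j+1}$ is an orthonormal triple of functions of $\zeta_0,\dots,\zeta_j$ with zero mean in $\zeta_j$. Let $v_0$ be any orthonormal triple of functions of $\omega$. Lemma~\ref{le:cond} applies with $J_1=J$ and $\mathcal I_1v_j=\zeta_j$. Moreover $\mathcal I_1M^h=\sum_j\sqrt h\,A^{(j)}\zeta_{j+1}\to Y_{q_*}$ in $L^2$. The three components of $[M^h]$ are thus vectors $m^a\in[-1,1]^N$ with the following properties, up to errors vanishing as $N\to\infty$ and then $h\to0$. They have the prescribed mutual overlaps. The coordinates of each have the law of $M_{q_*}$ as their empirical law. The sum $\sum_aH_J(m^a)/N$ is given by Eq.~\eqref{eq:MY}.

For $\beta=\infty$ we have $M_1=\pm1$. Since $\|J\|\to2$, replacing each $m^a$ by its sign vector changes overlaps and energies negligibly. As $f=\int_0^1\E\chi_t\,dt$, this proves $\Delta(Q)\le C\delta^2D$.

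For $\beta<\infty$ we add thermal fluctuations by a theorem of Chen, Panchenko and Subag \cite{CPS}. Let $Z_{n,\eta}(m)$ be the partition function of $n$ replicas for which all $R(\sigma^i,m)$ and all $R(\sigma^i,\sigma^j)$, $i\ne j$, lie within $\eta$ of $R(m,m)$. Given $\theta>0$, take $\eta$ small and $n$ large. Then, with probability tending to one and simultaneously for all $m\in[-1,1]^N$,
\begin{equation}\label{eq:tap}
\frac{\ln Z_{n,\eta}(m)}{\beta nN}\ge\frac{H_J(m)}N+\mathrm{TAP}(\lambda_m)-\theta.
\end{equation}
Here $\lambda_m$ is the empirical law of the coordinates. The functional TAP is continuous, and with $t=\int x^2\lambda(dx)$ it equals
\[
\mathrm{TAP}(\lambda)=\inf_{\gamma'}\Big\{\int S_{\gamma'}(t,x)\,\lambda(dx)-\frac12\int_t^1s\gamma'(s)\,ds\Big\}.
\]
The infimum is over nondecreasing $\gamma'$ with values in $[0,\beta]$, and $S_{\gamma'}$ is defined as $S$ with $\gamma'$ in place of $\gamma$.

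For the law of $M_{q_*}$ the infimum is attained at $\gamma$. To see this, use the control $u=M$ in Eq.~\eqref{eq:control} for $\gamma'$, together with $\Phi(1,x)\ge S(1,M_1)+M_1x$. This gives
\[
\E S_{\gamma'}(q_*,M_{q_*})\ge\E\big[S(1,M_1)+M_1(B_1-B_{q_*})\big]+\frac12\int_{q_*}^1\gamma'\,\E M_s^2\,ds,
\]
with equality for $\gamma'=\gamma$. The excess of the functional at $\gamma'$ is thus at least $\frac12\int_{q_*}^1(\beta-\gamma')(s-\E M_s^2)\,ds$. This is nonnegative by Eq.~\eqref{eq:top}, since $\beta-\gamma'$ is nonnegative and nonincreasing. By Eqs.~\eqref{eq:energy}, \eqref{eq:MY} and \eqref{eq:tap}, up to arbitrarily small errors,
\[
\frac1{\beta nN}\sum_a\ln Z_{n,\eta}(m^a)\ge3f-C\delta^2D.
\]

Consider $3n$ configurations $\sigma^{a,i}$ counted in $\prod_aZ_{n,\eta}(m^a)$. For fixed $a$, the overlap matrix of the vectors $\sigma^{a,i}-m^a$ has norm at most $4+3n\eta$. Hence, for $a\ne b$, the average over $i,j$ of $|R(\sigma^{a,i},\sigma^{b,j})-R(m^a,m^b)|$ is $O(\sqrt{1/n+\eta})$. Fix a tolerance $\eta_0$. For small $h,\eta$ and large $n$, at most a fraction $\theta$ of the triples $(\sigma^{1,i},\sigma^{2,j},\sigma^{3,k})$ violate the constraint in $Z_Q^{\eta_0}$. Some pair of cyclic shifts of the labels therefore splits the configurations into $n$ triples, of which at most $n_0=\lfloor\theta n\rfloor$ violate it. With $Z$ the partition function of one replica,
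\[
\prod_aZ_{n,\eta}(m^a)\le n^22^n\,(Z_Q^{\eta_0})^{n-n_0}Z^{3n_0}.
\]
All free energy densities here are $O(1+\|J\|)$, so bounds in probability pass to expectations. Letting $\theta\to0$ and $\eta_0\to0$ we obtain $\Delta(Q)\le C\delta^2D$. Theorem~\ref{th:cubic} is proved.

\section{Noise tolerance of near-ground states}

We prove Theorem~\ref{th:alg}. From now on $\beta=\infty$, and constants may depend on $q$.

\emph{Upper bound.} As in Ref.~\cite{HS}, we generate real replicas by running one algorithm on correlated couplings. Let it be $\varepsilon$-optimal and concentrated, with $\limsup_N\psi_N(1-t)\ge q$ for some $t>0$. By the Hermite expansion, $\psi_N$ is a power series with nonnegative coefficients of sum at most one. Along a subsequence it converges on $[0,1)$ to a continuous nondecreasing function $\psi$ with $\psi(1-t)\ge q$. We round all outputs independently to $\pm1$, keeping their means. This changes mutual overlaps and mean energy densities by $o(1)$.

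Take $\ell\le q/2$ from Theorem~\ref{th:sum} for $I=[q/2,q]$. Put $t_j=(2/3)^j$ and
\[
I_j=[\psi(1-t_{j-1}),\psi(1-t_j)]\cap[q/2,q/2+\ell].
\]
We claim that
\begin{equation}\label{eq:scales}
\sum_{j\ge i}|I_j|^3\le C_0(\varepsilon+t_i)\qquad\text{for all }i\ge1.
\end{equation}
Select finitely many indices $j\ge i$ with $|I_j|>0$, all in one residue class modulo $3$. Choose $1-t_{j-1}\le p_j\le p_j'\le1-t_j$ so that $\psi(p_j)$ is the left endpoint of $I_j$ and $\psi(p_j')$ is its midpoint. Let $P$ be the matrix \eqref{eq:Q} whose levels have the entries $p_j,p_j',p_j'$. Condition \eqref{eq:sep} holds because $2p_j'-p_j\le1-t_j/2\le1-t_{j+2}$. So $P$ is positive semidefinite, and there are jointly Gaussian copies $J^\alpha$ of $J$ with correlations $P_{\alpha\alpha'}$.

By concentration, the overlaps of the rounded outputs converge to a matrix $Q$ of the form \eqref{eq:Q}, with $\delta_j=D_j=|I_j|/2$. We evaluate all outputs in one Hamiltonian $H_{J^{\alpha_0}}$. Conditioning on $J^\alpha$ gives
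\[
\E H_{J^{\alpha_0}}(\mathcal A(J^\alpha))=P_{\alpha_0\alpha}\,\E H_J(\mathcal A(J)),\qquad P_{\alpha_0\alpha}\ge1-t_{i-1}.
\]
Hence $\Delta(Q)\le\varepsilon+ft_{i-1}$. Theorem~\ref{th:sum} and a sum over the three residue classes give Eq.~\eqref{eq:scales}.

Fix $i_0\ge1$ with $\sum_{j>i_0}(2C_0t_j)^{1/3}\le\ell/2$. We use disorder chaos at zero temperature \cite{CHL}. It states that for each correlation $p\in(0,1)$, the maximum of $[H_J(\sigma)+H_{J'}(\sigma')]/N$ over $R(\sigma,\sigma')\ge q/2$ stays below $2f$ by a positive constant, with probability tending to one. Thus $\psi(1-t_{i_0})\le q/2$ once $\varepsilon$ is small.

Let $n$ be the first index with $t_n\le t$. The intervals $I_j$ with $i_0<j\le n$ then have total length $\ell$. By Eq.~\eqref{eq:scales}, those with $t_j\ge\varepsilon$ contribute at most $\ell/2$. By Eq.~\eqref{eq:scales} and H\"older's inequality, the others contribute at most $n^{2/3}(2C_0\varepsilon)^{1/3}$. Therefore $n\ge c\,\varepsilon^{-1/2}$. Since $t<t_{n-1}$, the upper bound in Eq.~\eqref{eq:tol} follows.

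An algorithm with Lipschitz constant $\mathcal L$ is concentrated, by Gaussian concentration. Its Jacobian has rank at most $N$, so the Hermite expansion gives $\psi_N(1)-\psi_N(1-t)\le\mathcal L^2t$. Also $\psi_N(1)\ge f-\varepsilon-o(1)$, because $\|J\|\to2$. The upper bound with $q=f/4$ and $t=\min\{1,f/(4\mathcal L^2)\}$ gives the last assertion of the theorem.

\emph{Lower bound.} We use a version of the algorithm of Ref.~\cite{Mon} with coarse initial steps. Fix $q'\in(q,1)$, take a small $h$ with $n=q'/h$ an integer, and put $T=1-h$. Divide $[0,q']$ into steps of length $h$ and $[q',T]$ into steps of a much smaller length $h'$. Let $s_j$ be the division points, $h_j=s_{j+1}-s_j$, and let $\xi_j$ be the normalized increments of $B$. As before,
\[
M^h=\E[M_T\mid\xi]=\sum_jU_j,\qquad U_j=\E[M_{s_{j+1}}-M_{s_j}\mid\xi_0,\dots,\xi_j].
\]
The $U_j$ are Lipschitz functions of $\xi$, since $T<1$, and $0<\|U_j\|_2^2\le h_j$. Put $u_0=1$ and $u_{j+1}=U_j/\|U_j\|_2$. The algorithm starts from $\mathbf u_0=\one$ and iterates
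\begin{equation}\label{eq:amp}
\boldsymbol\xi_j=J\mathbf u_j-\sum_{i<j}\E[u_j\xi_i]\,\mathbf u_i,\qquad\mathbf u_{j+1}=u_{j+1}(\boldsymbol\xi_0,\dots,\boldsymbol\xi_j),
\end{equation}
with functions applied coordinatewise. Its output is $M^h(\boldsymbol\xi)\in[-1,1]^N$.

To follow two runs with correlation $p$, we apply Lemma~\ref{le:cond} with $J=J_1$ and $J'=pJ_1+\sqrt{1-p^2}J_2$. The corresponding isometries are $\mathcal I=\mathcal I_1$ and $\mathcal I'=p\mathcal I_1+\sqrt{1-p^2}\mathcal I_2$. Inductively we set $u_j=u_j(\xi)$ and $u_j'=u_j(\xi')$, append an orthonormal basis of their span to $\mathcal V$, and set $\xi_j=\mathcal Iu_j$ and $\xi_j'=\mathcal I'u_j'$. Successive spans are orthogonal because $u_{j+1}$ has zero mean in $\xi_j$. The pairs $(\xi_j,\xi_j')$ are thus independent, with correlations $\rho_j=p\,\E u_ju_j'$.

If $v\in\mathcal V$ is orthogonal to all $u_i$, then $\mathcal Iv$ is independent of $\xi$. Hence $\mathcal I^*u_j=\sum_{i<j}\E[u_j\xi_i]u_i$, and likewise for the primed run. By the lemma and the Lipschitz property, the iterates \eqref{eq:amp} of the two runs stay within $o(\sqrt N)$ of $[\xi_j]$ and $[\xi'_j]$. The algorithm is therefore concentrated, and
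\begin{equation}\label{eq:se}
\psi(p)=\sum_j\|U_j\|_2^2\;\E u_{j+1}u_{j+1}',\qquad\frac{\E H_J(\mathcal A(J))}N\to\sum_{j\ge1}\frac{\|U_{j-1}\|_2}{\sqrt{h_j}}\int_{s_j}^{s_{j+1}}\E\chi_s\,ds.
\end{equation}

We first bound the energy. On $[0,q']$ the drift of $X$ is Lipschitz in time and has bounded derivatives in space, and the noise is additive. The Euler scheme therefore has strong order one \cite{KP}. It gives functions $\hat X_j$ of $\xi_0,\dots,\xi_{j-1}$ with $\|X_{s_j}-\hat X_j\|_2\le Ch$ for $j\le n$. Restart the diffusion at time $q'$ from $\hat X_n$ with the same noise, and call its martingale $\hat M$. The flow preserves order and $\Phi_x$ is nondecreasing, so the sign of $M_T-\hat M_T$ is decided at time $q'$. Consequently
\[
\E(M_T-\hat M_T)^2\le2\,\E|M_T-\hat M_T|=2\,\E|M_{q'}-\hat M_{q'}|\le Ch.
\]
As $h'\to0$, functions of $\xi$ approximate $\hat M_T$ in $L^2$. For small $h'$ we thus have
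\[
\sum_j\left(h_j-\|U_j\|_2^2\right)=\|M_T-M^h\|_2^2\le Ch.
\]
Recall that $0\le\E\chi_s\le1$. If $h_{j-1}=h_j$, the $j$th term of the energy in Eq.~\eqref{eq:se} falls short of $\int_{s_j}^{s_{j+1}}\E\chi_s\,ds$ by at most $h_{j-1}-\|U_{j-1}\|_2^2$. The steps $j=0$ and $j=n$ and the interval $[T,1]$ lose at most $3h$ together. The algorithm is therefore $Ch$-optimal.

We next bound the sensitivity of the coarse steps $j<n$. The increment $M_{s_{j+1}}-M_{s_j}$ lies within $Ch$ of $\Phi_{xx}(s_j,\hat X_j)\sqrt h\,\xi_j$ in $L^2$. Hence $\|U_j\|_2^2\ge h-Ch^2$. Let $\partial_i$ be the derivative in $\xi_i$ at fixed Brownian bridges. Gronwall's inequality gives $|\partial_iX_s|\le C\sqrt h$ for $s\le q'$, and It\^o's formula gives
\[
d(\partial_iM)=d(\chi\,\partial_iX)=\Phi_{xxx}\,\partial_iX\,dB+h^{-1/2}\chi\,1_{[s_i,s_{i+1}]}\,ds.
\]
Marginality, $\E\chi^2=1$, now yields $\|\partial_iU_j\|_2\le Ch+\sqrt h\,1_{i=j}$.

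Put $p=1-t$ and $\epsilon_j=1-\rho_j$, so that $\epsilon_0=t$. By the Hermite expansion all $\E u_ju_j'$ are nonnegative, and $1-\E u_{j+1}u_{j+1}'\le\sum_i\epsilon_i\|\partial_iu_{j+1}\|_2^2$. Thus for $j<n$,
\begin{equation}
\epsilon_{j+1}\le t+(1+C\sqrt h)\,\epsilon_j+Ch\sum_{i<j}\epsilon_i.
\end{equation}
Induction gives $\epsilon_j\le t\,h^{-1/2}[1+(C+2)\sqrt h]^j$. For $t=\exp(-C'/\sqrt h)$ with $C'$ large, we get $\epsilon_j\le h$ for all $j\le n\le1/h$. Equation~\eqref{eq:se} then gives $\psi(1-t)\ge q'(1-Ch)>q$. Choosing $h$ of order $\varepsilon$ completes the proof of Theorem~\ref{th:alg}.

In summary, the Euler condition singles out the hierarchical arrangements among nearly equidistant triples of real replicas, with no ansatz assumed. The restoring force comes from the mixed stability parameter \eqref{eq:mixed}. An algorithm that loses its memory over $n$ scales of noise produces about $n$ non-hierarchical triples of size $1/n$, and their cubic costs add up to $n^{-2}$. This is the origin of the exponent $1/2$ in Eq.~\eqref{eq:tol}. We have not determined the optimal constants, and Theorem~\ref{th:cubic} does not cover widely separated overlaps. Theorem~\ref{th:alg} restricts the stability of concentrated algorithms and is not a bound on the running time of general ones.

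\begin{thebibliography}{99}

\bibitem{JZ} V. Jani\v s and L. Zdeborov\'a, \emph{Replica trick with real replicas: A way to build in thermodynamic homogeneity}, arXiv:cond-mat/0407615.

\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro, J. Phys. I France \textbf{2}, 1869 (1992); Europhys. Lett. \textbf{22}, 405 (1993).

\bibitem{Pum} D. Panchenko, Ann. of Math. \textbf{177}, 383 (2013).

\bibitem{AL} P. M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.

\bibitem{Pvec} D. Panchenko, \emph{Free energy in the mixed $p$-spin models with vector spins}, Ann. Probab. \textbf{46}, 865 (2018).

\bibitem{Mon} A. Montanari, \emph{Optimization of the Sherrington-Kirkpatrick Hamiltonian}, Proc. 60th IEEE FOCS, 1417 (2019).

\bibitem{FPTAS} D. Herman, S. Chakrabarti, J. L. Kim and G. Ozgul, \emph{A fully polynomial approximation algorithm for the Sherrington-Kirkpatrick model}, arXiv:2611.05446.

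\bibitem{HS} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, Comm. Pure Appl. Math. \textbf{78}, 60 (2025).

\bibitem{GT} F. Guerra, Commun. Math. Phys. \textbf{233}, 1 (2003); M. Talagrand, Ann. of Math. \textbf{163}, 221 (2006).

\bibitem{AC} A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields \textbf{161}, 817 (2015); Commun. Math. Phys. \textbf{335}, 1429 (2015); Ann. Probab. \textbf{45}, 4617 (2017).

\bibitem{CHL} W.-K. Chen, M. Handschy and G. Lerman, \emph{On the energy landscape of the mixed even $p$-spin model}, Probab. Theory Relat. Fields \textbf{171}, 53 (2018).

\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756; see also arXiv:2610.00127.

\bibitem{zero} H.-B. Chen, \emph{FRSB in the SK spin glass: convergence to full-interval support at zero temperature}, preprint (2026); OpenAI, \emph{Full support of the zero-temperature Sherrington-Kirkpatrick order parameter}, preprint (2026), github.com/openai/math.

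\bibitem{opt} W.-K. Chen, Ann. Probab. \textbf{45}, 3929 (2017); A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields \textbf{167}, 615 (2017).

\bibitem{Sub} E. Subag, Comm. Pure Appl. Math. \textbf{74}, 1021 (2021).

\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. \textbf{49}, 2922 (2021).

\bibitem{AM} A. El Alaoui and A. Montanari, \emph{Algorithmic thresholds in mean field spin glasses}, arXiv:2009.11481.

\bibitem{Bol} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).

\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag, \emph{The generalized TAP free energy}, Comm. Pure Appl. Math. \textbf{76}, 1329 (2023).

\bibitem{KP} P. E. Kloeden and E. Platen, \emph{Numerical Solution of Stochastic Differential Equations} (Springer, Berlin, 1992).

\end{thebibliography}

\end{document}
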